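# Rationalization and Identification of Discrete Games with Unknown Information Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the payoffs of a discrete game can be point identified without specifying what the players know, and without large support. Types may have any dimension and any dependence, players may receive public and private signals, and equilibria need not be monotone. We require that information be exogenous and that the equilibrium played satisfy a regularity or stability condition. First, in weighted potential games the choice probabilities satisfy a reciprocity identity in which the information structure does not appear. For binary games outside a zero-sum class we prove a converse: locally, reciprocity is the only restriction, and a generic game with three or more players imposes none. Second, reciprocity identifies payoffs nonparametrically on an arbitrarily small box of covariates, under rank conditions on observables, when each player's sensitivity to the others varies with her own covariates. This covers two-player binary games and entry, network and location games with any number of players and actions. Third, local identification fails without the potential or without this variation.

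**Keywords:** Rationalization, Identification, Discrete Game, Information Structure, Potential Game

**JEL:** C14, C35, C57, C72

## 1. Introduction

Firms enter the same markets, and friends make the same choices, partly because their payoffs interact and partly because their unobservables are related. Separating the two is the basic task in the econometrics of games. It is usually done by specifying what each player knows, which the researcher can rarely verify.

Much of the literature assumes independent private shocks (Brock and Durlauf, 2001; Seim, 2006; Bajari et al., 2010; de Paula and Tang, 2012; Lewbel and Tang, 2015). Aguirregabiria and Mira (2019) add finitely many latent public states. Liu, Vuong and Xu (2017, henceforth LVX) allow an unrestricted copula in binary games. They assume that each player observes only her own scalar shock and uses a threshold strategy. A single type is then at the margin, and its belief is a derivative of the joint choice probabilities. The argument fails if players see any further signal, if the equilibrium is not monotone, or if there are three unordered actions. Many types with different beliefs are then marginal at once.

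A second literature leaves information unspecified by using Bayes correlated equilibrium (Bergemann and Morris, 2016; Magnolfi and Roncoroni, 2023; Koh, 2022). It allows information and equilibrium selection to vary freely with the covariates, and delivers bounds. Point identification in Magnolfi and Roncoroni (2023), as in the model of public and private shocks of Grieco (2014), relies on covariate values so extreme that the rivals' actions become certain.

We keep LVX's exogeneity and exclusion restrictions and drop their description of types and strategies. We obtain three results.

First, we characterize the local restrictions on choice probabilities. In a weighted potential game they satisfy a reciprocity identity, whatever the information structure (Proposition 1). For binary games outside a zero-sum class we prove the converse by constructing the information structure (Proposition 2). The same construction shows that a generic game with three or more players can locally generate any smooth choice probabilities.

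Second, reciprocity point identifies payoffs (Propositions 3 and 4). Suppose that two players receive $v_i+\Delta_iY_{-i}-U_i$ from action 1, and let $\alpha_i=\mathbb P(Y_i=1|X)$. Reciprocity says that

$$
\Delta_2\frac{\partial\alpha_1}{\partial v_2}=\Delta_1\frac{\partial\alpha_2}{\partial v_1},
\qquad
\Delta_1\frac{\partial\,\mathbb P(Y_1=Y_2=1|X)}{\partial v_1}
=\frac{\partial\alpha_1}{\partial\log|\Delta_1|}+\frac{\partial\alpha_1}{\partial\log|\Delta_2|}. \tag{1}
$$

If $v_i$ contains an additive regressor, the first equation gives $\Delta_1/\Delta_2$. If each $\Delta_i$ varies with player $i$'s own covariates, this ratio gives each $\log|\Delta_i|$ up to a constant. The second equation then gives the sign and size of $\Delta_1$. No belief has to be recovered. We extend this argument to any number of players and actions with an unknown interaction function, and, when that function is known, to payoffs with no additive regressor. To our knowledge, these are the first point identification results for discrete games that leave the form of the information structure unrestricted and use only local variation.

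Third, we show that neither the potential nor the variation in every $\Delta_i$ can be dropped (Corollary 1). LVX need neither, so their informational assumptions are what identifies payoffs locally in those cases.

Several tools come from earlier work. Potential games are due to Monderer and Shapley (1996), and their Bayesian version to van Heumen et al. (1996). Allen and Rehbeck (2019) identify single-agent utility indices from Slutsky symmetry without recovering the distribution of heterogeneity, and our use of the first equation in (1) follows their idea. Fox and Lazzati (2017) identify potential games with complete information when the potential is maximized. Melo, Pogorelskiy and Shum (2019) derive convexity restrictions under independent types, and Bergemann, Brooks and Morris (2022) bound counterfactuals while holding latent information fixed. Proposition 2 is in the spirit of Chiappori and Ekeland (1999) and Haile, Hortaçsu and Kosenok (2008). Its proof uses plane-wave expansions (John, 1955; Barron, 1993).

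Section 2 presents the model. Section 3 treats rationalization and Section 4 identification. Section 5 discusses welfare, costly information and limitations, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model and Equilibrium Selection

Players $i=1,\dots,I$, with $I\ge2$, simultaneously choose $Y_i\in\{0,\dots,J_i\}$. Let $\mathcal A$ be the set of action profiles. The covariates $X$ are public and range over an open set $\mathcal X\subset\mathbb R^d$. Player $i$ receives

$$\pi_i(Y,X)-U_i(Y_i),$$

where both terms are zero when $Y_i=0$ and the shocks are integrable.

Player $i$ observes $X$ and a type $T_i$ with values in an arbitrary Polish space. She need not observe $U_i$, and she may know anything about the others. The type can contain a randomization device, so we consider only pure strategies. The law of $(T,U)$ is the *information structure*. It is known to the players and unknown to the researcher.

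**Assumption E (Exogeneity).** $(T,U)$ is independent of $X$.

Covariates that affect information can be conditioned on throughout.

At a given $x$, a strategy of player $i$ is a $T_i$-measurable random action $s_i$. The distance between two profiles is $\mathbb P(s\ne s')$. Let $\delta(x)$ be the Bayesian Nash equilibrium played at $x$. Its distribution $p(x)\in\mathbb R^{\mathcal A}$ is observed, and we write $\alpha_{ik}(x)=\mathbb P(Y_i=k|X=x)$. We take $\pi$ and $p$ to be smooth ($C^\infty$) on $\mathcal X$, which may be a small part of the support. A dot denotes an inner product, and $\partial_\xi$ the derivative in direction $\xi$.

**Definition 1.** The game is a *weighted potential game* if there are smooth nowhere-zero weights $b_i(x)$, with $b_1=1$, and a smooth $\Phi(x)\in\mathbb R^{\mathcal A}$ such that

$$b_i(x)\pi_i(a,x)=\Phi(a,x)-\Phi(0,a_{-i},x)\qquad\text{for all }i,a,x.$$

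Its *ex ante potential* is $V(s,x)=\mathbb E\big[\Phi(s,x)-\sum_ib_i(x)U_i(s_i)\big]$.

**Definition 2.** (i) Let $s(x)$ be a family of equilibria indexed by an open set of covariate values, and let $\Gamma_i=\{s_i(x)\ne s_i(x')\}$. The family is a *gradual branch* if, for each $x$, as $x'\to x$,

$$\mathbb P(\Gamma_i)\to0\quad\text{and}\quad \mathbb P(\Gamma_i\cap\Gamma_j)=o(|x'-x|)\qquad\text{for all }i\ne j.$$

(ii) An equilibrium at $x$ is *stable* if the game has a potential with positive weights and the equilibrium is a local maximizer of $V(\cdot,x)$.

**Assumption S (Selection).** There are countably many gradual branches such that, at every $x$, the equilibrium $\delta(x)$ either lies on one of them or is stable.

The researcher need not know which equilibrium is selected. On a gradual branch, a small change in $x$ rarely makes two players switch at once.

**Lemma 1.** *Suppose that, conditional on some latent variable $\Xi$, each pair $(T_i,T_j)$ has a density bounded by a constant $M$ with respect to the product of its marginals. Suppose also that locally $\mathbb P(\Gamma_i|\Xi)\le L(\Xi)|x'-x|$, with $\mathbb EL(\Xi)^2<\infty$. Then the family is a gradual branch.*

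*Proof.* $\mathbb P(\Gamma_i\cap\Gamma_j)\le M\,\mathbb EL(\Xi)^2\,|x'-x|^2$. ∎

The variable $\Xi$ may be market heterogeneity seen by all players, or a fundamental seen by none. Assumption S holds in each of the following cases.

- Types are scalar with locally bounded pairwise densities, and strategies have finitely many cutoffs that move smoothly with $x$. One cutoff gives the model of LVX, and several give non-monotone equilibria.
- The game is that of (1) with $\Delta_i>0$ and $x=(v,\Delta)$, types have a bounded density with respect to the product of their marginals, and the greatest equilibrium is played. This equilibrium increases in $x$ (Milgrom and Roberts, 1990), so $\mathbb P(\Gamma_i)\le\alpha_i(x\vee x')-\alpha_i(x\wedge x')$ and Lemma 1 applies.
- The weights are positive, $V(\cdot,x)$ attains its maximum, and the equilibrium is unique or is selected by maximizing $V$. Information may then be complete.

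## 3. Rationalization

Call a direction $\xi$ *balanced* at $x$ if $\partial_\xi b(x)=0$.

**Proposition 1 (Reciprocity).** *Consider a weighted potential game under assumptions E and S. On any smooth surface in $\mathcal X$ along which $b$ is constant, all tangent directions $\xi,\zeta$ satisfy*

$$\partial_\xi\Phi\cdot\partial_\zeta p=\partial_\zeta\Phi\cdot\partial_\xi p. \tag{2}$$

*In particular, if $b$ has constant rank near $x$, then (2) holds for all balanced directions at $x$.*

*Proof.* See Appendix A.1. ∎

Along a gradual branch, the players who switch are nearly indifferent and almost always switch alone. Their switching therefore has no first-order effect on $V$, even if the equilibrium does not maximize $V$. The equilibrium value of $V$ has differential $p\cdot d\Phi$, and (2) is the symmetry of its second derivatives.

We now ask whether there are other restrictions. For the rest of this section, actions are binary. A *face* $\phi$ consists of two players $i<j$ and a profile $a_{-ij}$ of the others. Let $D_i^\phi(x)$ be the change in $i$'s payoff from action 1 when $j$ moves from 0 to 1 on that face, and define $D_j^\phi(x)$ symmetrically. Let

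$$\mathcal B(x)=\{b\in\mathbb R^I:\ b_iD_i^\phi(x)=b_jD_j^\phi(x)\text{ for every face}\}.$$

The weights of a potential belong to $\mathcal B(x)$. Call the game *competitive* at $x$ if some nonzero $b\ge0$ satisfies $b_iD_i^\phi+b_jD_j^\phi=0$ on every face, so that the weighted interactions are zero-sum. A game of strict complements or of strict substitutes is never competitive.

We say that $\pi$ *rationalizes $p$ near $x_0$* if, on some neighborhood of $x_0$, $p$ is generated by the payoffs $\pi$ together with an information structure and equilibria satisfying assumptions E and S.

**Proposition 2.** *Consider a binary game that is not competitive at $x_0$. Let $p$ be any smooth family of distributions on $\mathcal A$ with full support at $x_0$.*

*(a) If $\mathcal B(x_0)=\{0\}$, then $\pi$ rationalizes $p$ near $x_0$.*

*(b) Suppose that $\dim\mathcal B(x_0)=1$ and that, near $x_0$, the game is a weighted potential game and $b$ has constant rank. Then $\pi$ rationalizes $p$ near $x_0$ if and only if (2) holds near $x_0$ for all balanced directions.*

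*In both cases the rationalization can use a single gradual branch of almost surely strict equilibria. If all $D_i^\phi(x_0)$ are nonzero and $x\mapsto\pi(\cdot,x)$ has an injective derivative at $x_0$, these equilibria can also be taken to be isolated.*

*Proof.* See Appendix A.3. ∎

For $I\ge3$, the hypotheses of (a) hold on an open dense set of payoffs. For instance, they hold if all $D_i^\phi$ are nonzero and $D_1^\phi/D_2^\phi$ differs across two faces. Exogeneity and equilibrium then have no local content, even when payoffs are known. Every two-player game with $\Delta_1\Delta_2>0$ falls under (b) wherever $\Delta_1/\Delta_2$ has constant rank.

Competitive games must be excluded because they obey a law of demand. Suppose $\Delta_1>0>\Delta_2$ are constant. Adding player $i$'s incentive constraints at two covariate values gives

$$(v_i'-v_i)(\alpha_i'-\alpha_i)+\Delta_i\,\mathbb E[(s_1'-s_1)(s_2'-s_2)]\ge0.$$

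Dividing by $|\Delta_i|$ and summing yields $\sum_i(v_i'-v_i)(\alpha_i'-\alpha_i)/|\Delta_i|\ge0$.

## 4. Nonparametric Identification

We return to arbitrary finite action sets and introduce exclusion restrictions.

**Assumption P (Payoffs).** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_I$ is an open box, and

$$\pi_i(a,x)=v_i(a_i,x_i)+\Delta_i(x_i)\,[g(a)-g(0,a_{-i})].$$

Here $\Delta_i$ is nowhere zero, $v_i(0,\cdot)=0$, and $g(a)=0$ when at most one coordinate of $a$ is nonzero.

Thus $v_i$ is the stand-alone payoff, $g$ describes the interactions, and $\Delta_i$ is player $i$'s sensitivity to them. With two players and binary actions, take $g(a)=a_1a_2$. Assumption P is then LVX's exclusion restriction with nonzero strategic effects. With more players or actions it includes:

- entry games with any effect $h(n)$ of $n$ rivals, where $h(0)=0$ and $g(a)=\sum_{n<|a|}h(n)$;
- peer effects on an unknown undirected weighted network, where $g(a)=\sum_{i<j}g_{ij}a_ia_j$;
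- location games, where $g(a)=\sum_{i<j}g_{ij}(a_i,a_j)$.

These games have weights $b_i=\Delta_1/\Delta_i$ and potential $\Phi=\Delta_1g+\sum_ib_iv_i$. A direction $\xi$ is balanced exactly when $\partial_\xi\log|\Delta_i|$ takes a common value $c_\xi$ for all $i$. In that case

$$\partial_\xi\Phi=\Delta_1f_\xi,\qquad f_\xi(a)=c_\xi\,g(a)+\sum_i\frac{\partial_\xi v_i(a_i,x_i)}{\Delta_i(x_i)}. \tag{3}$$

### 4.1. Nonidentification

**Corollary 1.** *Let actions be binary and let $p(x_0)$ have full support.*

*(i) If $I\ge3$, every $\pi$ whose value at $x_0$ lies in a fixed open dense set rationalizes $p$ near $x_0$.*

*(ii) Suppose assumptions E, S and P hold, some $\Delta_i$ is constant, and $b$ has constant rank near $x_0$. Replace $g$ by any $\tilde g$ for which the new game is not competitive at $x_0$ and has $\dim\mathcal B(x_0)=1$. The new payoffs also rationalize $p$ near $x_0$.*

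*Proof.* Part (i) is Proposition 2(a). In (ii), every balanced direction has $c_\xi=0$, so (2) does not involve $g$. It holds by Proposition 1, and Proposition 2(b) applies. ∎

The failure in (ii) also occurs when the equilibrium is unique.

**Example 1.** Two players receive $x_i+\Delta(Y_{-i}-\frac12)-U_i$ from action 1, with $\Delta>0$. Both observe $t\in[\frac14,\frac12]$. Given $t$, the $U_i$ are private, independent and uniform on $[-\Delta/(2t),\Delta/(2t)]$. Best responses are a contraction, so the equilibrium is unique.

For $x$ near zero, $y_i=\mathbb P(Y_i=1|x,t)-\frac12$ solves $y_i=tx_i/\Delta+ty_{-i}$. Hence

$$y_1\pm y_2=\frac{t}{1\mp t}\cdot\frac{x_1\pm x_2}{\Delta}.$$

So $p$ depends only on the four numbers $\Delta^{-1}\mathbb E[t/(1\mp t)]$ and $\Delta^{-2}\mathbb E[t^2/(1\mp t)^2]$. The four integrands and the constant function are linearly independent. If $t$ is uniform, its moment vector is therefore interior to the attainable set. Every $\tilde\Delta$ near $\Delta$ then generates the same $p$ under another distribution of $t$.

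### 4.2. Identification with Additive Shifters

**Assumption A (Additive Shifters).** $x_i=(z_i,w_i)$ with $z_i\in\mathbb R^{J_i}$. For $k\ge1$, $v_i(k,x_i)=z_{ik}+\psi_i(k,w_i)$, and $\Delta_i$ depends only on $w_i$.

**Assumption V (Variation).** For each $i$, $\nabla\Delta_i\ne0$ on a dense set.

**Assumption RC (Rank Condition).** For every $w$:

(i) the graph that links $i$ and $j$ when $\partial\alpha_{ik}/\partial z_{jl}\neq0$ for some $z,k,l$ is connected;

(ii) the vectors $p(z,w)$ span $\mathbb R^{\mathcal A}$ as $z$ varies.

The support of $z$ may be arbitrarily small, and the functions $\psi_i$, $\Delta_i$ and $g$ are all unknown. Assumption RC concerns observables only. The proof below shows that assumption V can be checked from $p$ as well.

**Proposition 3.** *Suppose assumptions E, S, P, A, V and RC hold. Let $\tilde\pi$ be the payoffs of any structure that satisfies assumptions E, S, P and A and generates the same $p$. Then $\tilde\Delta_i\tilde g=\Delta_ig$, and $\tilde\psi_i(k,\cdot)-\psi_i(k,\cdot)$ is constant for all $i$ and $k$.*

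*Proof.* See Appendix B.1. ∎

The remaining constants can be absorbed in $U_i(k)$, so payoffs are identified up to the usual location normalization. The two structures may have entirely different type spaces. In the network example, the proposition recovers which links exist, and their signs and strengths, under any homophily in unobservables.

The proof is constructive. Taking two $z$-directions in (2) gives

$$\Delta_j\frac{\partial\alpha_{ik}}{\partial z_{jl}}=\Delta_i\frac{\partial\alpha_{jl}}{\partial z_{ik}}, \tag{4}$$

which determines the $\Delta_i$ up to a common factor, and hence the balanced directions. Taking one $z$-direction and a balanced $w$-direction $\xi$ gives

$$\Delta_j\,f_\xi\cdot\frac{\partial p}{\partial z_{jl}}=\partial_\xi\alpha_{jl}. \tag{5}$$

For fixed $w$, this is a linear system in the vector $f_\xi$, which does not depend on $z$.

### 4.3. Identification without Additive Shifters

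We now leave $v_i$ and $\Delta_i$ fully nonparametric and take $g$ as known. The latter is no restriction in a two-player binary game.

**Assumption V′ (Full Variation).** For each $i$, the map $x_i\mapsto(v_i(1,x_i),\dots,v_i(J_i,x_i),\Delta_i(x_i))$ is a local diffeomorphism.

Using these payoffs as local coordinates, with $v_{ik}=v_i(k,\cdot)$, define vector fields on $\mathcal X_i$ by

$$A_{ik}=\Delta_i\frac{\partial}{\partial v_{ik}},\qquad B_i=\Delta_i\frac{\partial}{\partial\Delta_i},$$

and let $B=\sum_iB_i$. The fields $A_{ik}$ and $B$ are balanced, so (2) and (3) give

$$A_{jl}\,\alpha_{ik}=A_{ik}\,\alpha_{jl},\qquad A_{ik}(g\cdot p)=B\,\alpha_{ik}. \tag{6}$$

For two players and binary actions, this is (1). In the observed coordinates $x$ the fields are unknown, but (6) is linear in them and has observed coefficients.

**Assumption RC′ (Rank Condition).** The smooth solutions of (6), with $A_{ik}$ and $B_i$ vector fields on $\mathcal X_i$, form a one-dimensional space.

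**Proposition 4.** *Let two structures satisfy assumptions E, S, P and V′ with the same $g$, and let them generate the same $p$, satisfying assumption RC′. Then there are constants $c_i\neq0$ and $c_{ik}$ with*

$$\tilde\Delta_i=c_i\Delta_i,\qquad\tilde v_i(k,\cdot)=c_iv_i(k,\cdot)+c_{ik}.$$

*Proof.* See Appendix B.2. ∎

If the direction in which one covariate moves $v_i$ is known, then $c_i>0$. What remains is a location and scale normalization, as in LVX.

Both rank conditions hold in familiar cases.

**Lemma 2.** *Let actions be binary and let assumption P hold. Suppose the data come from interior monotone equilibria of the LVX model. Suppose the quantile functions $Q_i$ are smooth with $Q_i'>0$, and the copula $C$ and its marginals are smooth with positive densities.*

*(i) Under assumption A, condition RC(ii) holds. So does RC(i) if $g=\sum_{i<j}g_{ij}a_ia_j$ for a connected network.*

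*(ii) Let $I=2$, $g=a_1a_2$ and $\sigma_i=\partial C/\partial\alpha_i$. Under assumption V′, assumption RC′ holds if $1,\sigma_1,\sigma_2,Q_1(\alpha_1),Q_2(\alpha_2)$ are linearly independent on every open set.*

*Proof.* See Appendix B.3. ∎

The condition in (ii) holds, for example, with independent logistic shocks. In these cases the payoffs recovered by LVX remain the only possible ones when every other exogenous information structure is admitted.

## 5. Discussion

### 5.1. Welfare

Although we do not recover the information structure, the incidence of a subsidy is identified.

**Corollary 2.** *Under the assumptions of Proposition 3, suppose that $\delta$ is a gradual branch. At any $w$ with $\nabla\Delta_i(w_i)\ne0$, the change in player $i$'s expected payoff between $(z,w)$ and $(z',w)$ is identified.*

*Proof.* See Appendix C. ∎

### 5.2. Costly Information

The proof of Proposition 1 uses two features of player $i$'s problem. Her set of random actions does not depend on $x$, and the term $\mathbb EU_i(s_i)$ depends only on $s_i$. We may add to this term any finite cost of the information needed to play $s_i$. Propositions 1, 3 and 4 therefore continue to hold, under assumption S, when players covertly acquire information after seeing $X$. Only the available signals and their costs must be exogenous.

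### 5.3. Limitations

Assumption S excludes sunspots whose probabilities vary with $x$, and arbitrary selection under complete information. In both cases several players can switch together with a probability of first order.

Proposition 2 and Corollary 1 concern binary games and are local, with a neighborhood that depends on the payoffs. They do not rule out bounds on a fixed support, or identification at infinity. The equilibria constructed there need not be stable or globally unique.

## 6. Conclusion

In binary games outside the competitive class, exogeneity of information restricts choice probabilities locally through a potential, and reciprocity describes that restriction completely. When players' sensitivities vary with excluded covariates, reciprocity point identifies payoffs in a broad class of discrete games, with no model of types or beliefs.

Equations (4)–(6) involve only first derivatives of choice probabilities and are linear in the unknowns at each step. They suggest estimators that never solve for an equilibrium. Comparing these with estimators built on a specified information structure would give a test of that specification. We leave the statistical analysis for future work.

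## Appendix A. Rationalization

### A.1. Proof of Proposition 1

We work on the surface, where $b$ is constant. Both sides of (2) are continuous. It therefore suffices to show that every nonempty open subset of the surface contains a nonempty open set $O$ on which $p\cdot d\Phi=dV^*$ for some function $V^*$. Such a function is smooth, and equality of its mixed derivatives is (2).

The space of strategy profiles is separable, so it has a countable base $\{\mathcal O_n\}$. By assumption S, the surface is a countable union of sets $\Sigma$ of two kinds. On a set of the first kind, $\delta(x)$ maximizes $V(\cdot,x)$ over a fixed $\mathcal O_n$. On a set of the second kind, $\delta(x)$ lies on a fixed gradual branch. By Baire's theorem, every nonempty open set contains a nonempty open $O$ in which one such $\Sigma$ is dense.

*First kind.* The function $V^*(x)=\sup_{s\in\mathcal O_n}V(s,x)$ is continuous. For $x,x'\in\Sigma$, optimality at each point gives

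$$p(x)\cdot[\Phi(x')-\Phi(x)]\le V^*(x')-V^*(x)\le p(x')\cdot[\Phi(x')-\Phi(x)].$$

By continuity this holds throughout $O$. Hence $dV^*=p\cdot d\Phi$.

*Second kind.* Shrink $O$ so that the branch $s(\cdot)$ is defined on it. The choice probabilities of the branch are continuous and equal $p$ on a dense subset, so they equal $p$ on $O$. Fix $x\in O$ and write $s=s(x)$, $s'=s(x')$ and $h=|x'-x|$. Let $N$ be the event that at least two players switch, so that $\mathbb P(N)=o(h)$.

Let $L_i\ge0$ be player $i$'s expected loss from deviating to $s_i'$ at $x$. Let $L_i'\ge0$ be her loss from deviating to $s_i$ at $x'$. The shocks cancel in the sum:

$$L_i+L_i'=\mathbb E\big[\pi_i(s,x)-\pi_i(s_i',s_{-i},x)+\pi_i(s',x')-\pi_i(s_i,s'_{-i},x')\big].$$

The integrand is zero outside $\Gamma_i$, is $O(h)$ on $\Gamma_i\setminus N$, and is bounded on $N$. Hence $L_i=o(h)$.

Outside $N$, the change $\Phi(s',x)-\Phi(s,x)$ equals the sum of the unilateral changes $\Phi(s_i',s_{-i},x)-\Phi(s,x)$. By Definition 1,

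$$V(s',x)-V(s,x)=-\sum_ib_iL_i+O(\mathbb P(N))=o(h). \tag{7}$$

Put $V^*(x)=V(s(x),x)$. Since $b$ is constant, (7) gives

$$V^*(x')-V^*(x)=p(x')\cdot[\Phi(x')-\Phi(x)]+o(h).$$

Again $dV^*=p\cdot d\Phi$.

Finally, when $b$ has constant rank, its level sets are manifolds whose tangent vectors are the balanced directions. ∎

### A.2. A Single-Agent Lemma

Let $\iota=(1,\dots,1)^\top\in\mathbb R^n$. Consider an agent facing $n$ equally likely states $\omega$. Given a payoff vector $r$ in a fixed bounded set, action 1 pays $r_\omega-U$ and action 0 pays zero. She observes $U$ and a signal.

**Lemma 3.** *Let $r,s$ be smooth maps from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^n$, with Jacobians $\dot r,\dot s$ at $0$. Suppose that $s(0)\in(0,1)^n$, $\iota\cdot r$ is constant, the form $r\cdot ds$ is closed, and $\dot r^\top\dot s$ is positive definite. Then there are a signal and a bounded shock, not depending on $x$, such that ties have probability zero and the following hold.*

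*(i) For $x$ near $0$, at payoffs $r(x)$ the agent chooses 1 in state $\omega$ with probability $s_\omega(x)$. In each state, she switches between $x$ and $x'$ with probability $O(|x'-x|)$.*

*(ii) Her choice probabilities are a $C^1$ function of the payoff vector near $r(0)$. Its derivative at $r(0)$ can be chosen freely in a nonempty relatively open subset of $\{K=K^\top:K\dot r=\dot s\}$.*

*Proof. Step 1: extension.* Write $r(x)-r(0)=z(x)$ and $s(x)-s(0)=y(x)+t(x)\iota$, with $z,y\in\iota^\perp$. The form $y\cdot dz$ is closed, so locally it equals $dG$ with $G(0)=0$. Since $\dot r$ is injective, $z(\cdot)$ has a smooth local left inverse $\hat x$.

For $\zeta\in\iota^\perp$ near zero, put $q(\zeta)=\zeta-z(\hat x(\zeta))$ and

$$\Psi(\zeta)=G(\hat x(\zeta))+y(\hat x(\zeta))\cdot q(\zeta)+M|q(\zeta)|^2,\qquad\tau(\zeta)=t(\hat x(\zeta)).$$

Then $\nabla\Psi(z(x))=y(x)$ and $\tau(z(x))=t(x)$. Let $H=\nabla^2\Psi(0)$ and $\ell=\nabla\tau(0)$. The matrix $\dot r^\top H\dot r=\dot r^\top\dot s$ is positive definite. The Hessian of $|q|^2$ at zero is positive semidefinite, with kernel equal to the range of $\dot r$. Hence $H$ is positive definite on $\iota^\perp$ for large $M$. Let $\underline h>0$ be its least eigenvalue.

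*Step 2: plane waves.* Write $\Psi=\frac12\zeta^\top H\zeta+R$ and $\tau=\ell\cdot\zeta+R_1$, where $R=O(|\zeta|^3)$ and $R_1=O(|\zeta|^2)$. Let $\chi$ be a smooth cutoff equal to one on the unit ball and supported in the ball of radius 2. The functions $\eta^{-3}\chi(\zeta)R(\eta\zeta)$ and $\eta^{-2}\chi(\zeta)R_1(\eta\zeta)$ are bounded in every $C^k$ norm as $\eta\to0$. Their Fourier coefficients on a cube of side $2\pi$ therefore decay faster than any power, uniformly in $\eta$.

Differentiate the first series, rescale both, and subtract from each term its value at zero. For $|\zeta|\le\eta$ we obtain

$$\nabla R(\zeta)=\sum_m\nu_mf_m(\nu_m\cdot\zeta),\qquad R_1(\zeta)=\sum_mh_m(\nu_m\cdot\zeta).$$

Here the $\nu_m\in\iota^\perp$ are unit vectors, and $f_m,h_m$ are smooth and vanish at zero. The numbers $c_m=\sup|f_m'|+\sup|h_m'|$ satisfy $\sum_mc_m=O(\eta)$. Fix $\eta$ so that $\sum_mc_m\le\underline h/2$.

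Add $c_mu$ to each $f_m(u)$, so that $f_m'\ge|h_m'|$. The matrix $H-\sum_mc_m\nu_m\nu_m^\top$ has eigenvalues at least $\underline h/2$. For each vector $\nu$ in an orthonormal eigenbasis, append a term in which $f(u)$ is the eigenvalue times $u$ and $h(u)=(\ell\cdot\nu)u$. The enlarged family satisfies

$$\nabla\Psi(\zeta)=\sum_m\nu_mf_m(\nu_m\cdot\zeta),\qquad\tau(\zeta)=\sum_mh_m(\nu_m\cdot\zeta).$$

Take any $\varepsilon\in(0,1)$ with $2\varepsilon|\ell|<\underline h$. Then $f_m'\ge\varepsilon|h_m'|$ for all $m$, so the functions

$$F_m^\pm(u)=\tfrac12\big[h_m(\pm u)\pm f_m(\pm u)/\varepsilon\big]$$

are nondecreasing. They vanish at zero and have Lipschitz bounds $\lambda_m>0$ with $\lambda=\sum_m\lambda_m<\infty$. By construction,

$$s(x)-s(0)=\sum_{m,\pm}(\iota\pm\varepsilon\nu_m)\,F_m^\pm(\pm\nu_m\cdot z(x)). \tag{8}$$

*Step 3: signals.* Take $\gamma>0$ small. In state $\omega$, send signal $(m,\pm)$ with probability $\gamma\lambda_m(1\pm\varepsilon\nu_{m\omega})$. The resulting posterior is $\mu=(\iota\pm\varepsilon\nu_m)/n$.

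Given this signal, let $U=\mu\cdot r(0)+(\varepsilon/n)Z$, with $Z$ independent of the state. Give $Z$ a $(1/\gamma)$-Lipschitz distribution function on $[-2\gamma,2\gamma]$ that equals $\frac12+F_m^\pm(u)/(\gamma\lambda_m)$ for $|u|\le\gamma/2$. At payoffs $r(x)$, the agent chooses 1 exactly when $Z\le\pm\nu_m\cdot z(x)$.

These signals have total probability $2\gamma\lambda$ in each state. By (8), for $x$ near zero they contribute $\gamma\lambda+s_\omega(x)-s_\omega(0)$ to the probability of action 1. Send two further signals with the remaining probabilities $s_\omega(0)-\gamma\lambda$ and $1-s_\omega(0)-\gamma\lambda$. Attach to them shocks that make action 1 and action 0 strictly dominant, respectively. This proves (i).

*Step 4: the derivative.* At a general payoff vector $r$ near $r(0)$, the choice probabilities are given by (8) with arguments $(\iota\pm\varepsilon\nu_m)\cdot(r-r(0))/\varepsilon$. The differentiated series converges uniformly. At $r(0)$ it equals

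$$K=H+\iota\ell^\top+\ell\iota^\top+\varepsilon^{-2}\operatorname{tr}(H)\,\iota\iota^\top .$$

Let $H_1$ be symmetric on $\iota^\perp$ and let $\ell_1\in\iota^\perp$, with $H_1\dot r=0$ and $\ell_1^\top\dot r=0$. Adding $\frac12q^\top H_1q$ to $\Psi$ and $\ell_1\cdot q$ to $\tau$ preserves the identities of Step 1 and changes $(H,\ell)$ by $(H_1,\ell_1)$. Together with small changes in $\varepsilon$, this produces every small symmetric perturbation of $K$ that annihilates $\dot r$. ∎

### A.3. Proof of Proposition 2

Necessity in (b) is Proposition 1. For sufficiency, set $x_0=0$, let $x^1,\dots,x^d$ be the coordinates of $x$, and shrink the neighborhood as needed. We construct finitely many latent states with prescribed behavior in each, and then use Lemma 3 to make that behavior optimal.

An *edge* $e=(i,a_{-i})$ of player $i$ has payoff $\pi_e=\pi_i(1,a_{-i},x)$ and vector $n_e=\mathbf 1_{(1,a_{-i})}-\mathbf 1_{(0,a_{-i})}\in\mathbb R^{\mathcal A}$. A face $\phi$ has vector $N_\phi=\mathbf 1_{11}-\mathbf 1_{10}-\mathbf 1_{01}+\mathbf 1_{00}$, where the subscripts give $(a_i,a_j)$. For either player in $\phi$, $N_\phi$ is the difference between the vectors of her two edges in that face.

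**Step 1: closed forms.** The $n_e$ span the vectors whose coordinates sum to zero. Hence $p(x)-p(0)=\sum_ef_e(x)n_e$, with $f_e$ smooth and $f_e(0)=0$. Let $\beta_i^0=\sum_e\pi_e\,df_e$, summed over the edges of $i$. We claim that there are smooth 1-forms $\theta_\phi=\sum_l\theta_{\phi l}\,dx^l$ such that

$$\beta_i=\beta_i^0+\sum_{\phi\ni i}\pm D_i^\phi\theta_\phi\quad\text{is closed for every }i. \tag{9}$$

The sign is $+$ for the lower-numbered player of $\phi$ and $-$ for the other.

The linear map $\theta\mapsto(\sum_{\phi\ni i}\pm D_i^\phi(x)\theta_\phi)_i$ has range $\mathcal B(x)^\perp$. In case (a) it is onto near zero, and we can arrange $\beta_i=0$.

In case (b), $\mathcal B(x)$ is spanned by $b(x)$ near zero, so the map has constant rank. Moreover $\sum_ib_i\beta_i^0=\Phi\cdot dp$. By (2), this form is closed on each level set of $b$. The constant rank theorem and Poincaré's lemma with parameters give smooth functions $G,G_2,\dots,G_I$ with

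$$\Phi\cdot dp=dG-\sum_{i\ge2}G_i\,db_i.$$

Setting $G_1=G-\sum_{i\ge2}b_iG_i$, we get $\Phi\cdot dp=\sum_ib_i\,dG_i$. Thus $(dG_i-\beta_i^0)_i$ takes values in $\mathcal B(x)^\perp$, and we can solve smoothly for $\theta$ with $\beta_i=dG_i$.

**Step 2: latent states.** In a state $\omega$, the players act independently, and $i$ chooses 1 with probability $s_i(\omega,x)$. At most two players are *active*. For an active player, $s_i$ is smooth and $s_i(\omega,0)\in(0,1)$. For the others, $s_i$ is constant. Let $r_i(\omega,x)$ be the expectation of $\pi_i(1,Y_{-i},x)$ in state $\omega$.

We list states, each with the same probability $\rho$. Let $\Omega_i$ be the set of listed states in which $i$ is active. We keep track of their total contribution $P(x)\in\mathbb R^{\mathcal A}$ to the choice probabilities, and of

$$\hat\beta_i=\rho\sum_{\omega\in\Omega_i}r_i\,ds_i,\qquad M_i=\rho\sum_{\omega\in\Omega_i}dr_i\otimes ds_i\,\Big|_{x=0}.$$

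There are two building blocks. In both, $f(0)=0$.

- The *edge block* $(e,f)$ is one state. Player $i$ is active with $s_i=\frac12+f/\rho$, and the others play $a_{-i}$. It adds $fn_e$ to $P-P(0)$ and $\pi_e\,df$ to $\hat\beta_i$.
- The *face block* $(\phi,f,h)$ has two states. Players $i<j$ are active with $(s_i,s_j)=(\frac12,\frac12)\pm(f/(2\rho\eta),\,\eta h)$, where $\eta>0$ and $\eta|h(0)|<\frac12$. The others play $a_{-ij}$. It adds $fhN_\phi$ to $P-P(0)$, $D_i^\phi h\,df$ to $\hat\beta_i$, and $D_j^\phi f\,dh$ to $\hat\beta_j$.

Two edge blocks of player $j$ in $\phi$, with functions $k$ and $-k$, add $kN_\phi$ to $P-P(0)$ and $D_j^\phi\,dk$ to $\hat\beta_j$. Call them a *correction $k$ by $j$*. The list has five groups.

1. For every edge, include $(e,f_e)$. This gives $P-P(0)=p-p(0)$ and $\hat\beta_i=\beta_i^0$.

2. For every $\phi$ and $l$, include $(\phi,x^l,\theta_{\phi l})$ and a correction $-x^l\theta_{\phi l}$ by $j$. This leaves $P-P(0)$ unchanged. It adds $D_i^\phi\theta_{\phi l}\,dx^l$ to $\hat\beta_i$ and $-D_j^\phi\theta_{\phi l}\,dx^l$ to $\hat\beta_j$. By (9), each $\hat\beta_i$ is now closed, so each $M_i$ is symmetric.

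3. Since the game is not competitive, Gordan's theorem of the alternative gives numbers $\kappa_\phi$ with $\sum_{\phi\ni i}\kappa_\phi D_i^\phi(0)>0$ for all $i$. We may take them all nonzero. For every $\phi$ and $l$, include $(\phi,x^l,\kappa_\phi x^l)$ and a correction $-\kappa_\phi(x^l)^2/2$ by each of the two players. This changes neither $P-P(0)$ nor any $\hat\beta_i$. It adds $\sum_{\phi\ni i}\kappa_\phi D_i^\phi(0)$ times the identity to $M_i$. Scale up $\kappa$ until every $M_i$ is positive definite.

4. For every face, include $dI$ copies of $(\phi,0,0)$. These spare blocks change none of the three quantities and are used only in Step 4.

5. For each $i$, choose a face with $D_i^\phi(0)\ne0$, and let $j$ be its other player. Include one state on that face with both active and $(s_i,s_j)=(\frac12,\frac12+h_i)$. Include another with only $j$ active and $(s_i,s_j)=(\frac12,\frac12-h_i)$. This changes none of the three quantities. Among the payoffs of active players, $h_i$ enters only $r_i$ in the first of these states, with coefficient $D_i^\phi$. We can therefore choose a smooth $h_i$ with $h_i(0)=0$ that makes $\sum_{\omega\in\Omega_i}r_i(\omega,x)$ constant.

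The number of listed states does not depend on $\rho$. Fix $\rho$ so small that their total probability is below every coordinate of $p(0)$. Assign the remaining mass $p(0)-P(0)$ to states in which nobody is active and a pure profile is played. The overall choice probabilities are now exactly $p(x)$.

**Step 3: types.** For each $i$, the vectors $(r_i,s_i)$ indexed by $\Omega_i$ satisfy the hypotheses of Lemma 3. In the states of $\Omega_i$, give player $i$ the signal and shock from that lemma. In the other states, give her the two dominant types with the prescribed constant probabilities. Draw types independently across players given the state.

Any type without a dominant action has a posterior supported on $\Omega_i$. By conditional independence, it faces exactly the problem of Lemma 3. The prescribed behavior is thus an almost surely strict equilibrium at each $x$. The information structure does not depend on $x$, and the branch is gradual by Lemma 1 with $\Xi=\omega$.

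**Step 4: isolation.** Assume the additional hypotheses. Every equilibrium is determined almost surely by the vector $(s_i(\omega))$, which is a fixed point of the best-response map. This map is $C^1$ near our equilibrium, and its derivative at $x=0$ is $\mathbf{KD}$. Here $\mathbf K=\operatorname{diag}(K_i)$ collects the derivatives from Lemma 3. The entry $(\mathbf D\sigma)_i(\omega)$ equals $D_i^\phi\sigma_j(\omega)$ if $i$ and $j$ are both active in $\omega$, and is zero if $i$ is the only active player.

It suffices to make $\mathbf I-\mathbf{KD}$ nonsingular. Its determinant is a polynomial in $\mathbf K$. By Lemma 3(ii), it is enough to find any symmetric matrices with $K_i\dot r_i=\dot s_i$ at which this polynomial is nonzero.

Start from $K_i=\dot s_i(\dot r_i^\top\dot s_i)^{-1}\dot s_i^\top$. The corank of $\mathbf I-\mathbf{KD}$ is then at most $dI$. Each spare block gives unit vectors $o_i$ and $o_j$, equal to $(1,-1)/\sqrt2$ on its two states. They are orthogonal to the ranges of $\dot r_i$ and $\dot r_j$, they are annihilated by $\mathbf K$, and their span is invariant under $\mathbf D$ and $\mathbf D^\top$. We show that a positive corank can be lowered by using at most one spare block, while the unused blocks keep these properties.

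Let $\sigma$ and $\lambda$ be nonzero right and left null vectors, and put $\varrho=\mathbf D\sigma\neq0$. Then $\varrho=\mathbf{DK}\varrho$ and $\lambda=\mathbf D^\top\mathbf K\lambda$. Let $\bar\varrho_i$ and $\bar\lambda_i$ be the components of $\varrho_i$ and $\lambda_i$ orthogonal to the range of $\dot r_i$. They are orthogonal to all unused spare vectors.

*Some $\bar\varrho_i$ is nonzero.* Otherwise $\varrho_i=\dot r_i\xi_i$ and $K_i\varrho_i=\dot s_i\xi_i$ for all $i$. The states of group 1 give $\partial_{\xi_i}\pi_i=0$. The face blocks of group 3 then give $D_i^\phi\xi_i=D_i^\phi\xi_j$. So all the $\xi_i$ coincide, and they vanish because the derivative of $\pi$ is injective. This contradicts $\varrho\neq0$.

*Some $\bar\lambda_i$ is nonzero.* Otherwise $\lambda_i=\dot r_i\xi_i$ for all $i$, and the same states give $\partial_{\xi_i}\pi_i=0$ and $D_i^\phi\xi_i=D_j^\phi\xi_j$. In case (a), this forces $\xi_i=0$. In case (b), $\xi_i=b_i\xi$ for some $\xi$, and $\xi=0$ by injectivity. This contradicts $\lambda\ne0$.

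Recall that adding $tE$ to a matrix raises its rank for small $t\neq0$ if $\lambda^\top E\sigma\ne0$ for some left and right null vectors. Suppose first that $\bar\varrho_i$ and $\bar\lambda_i$ are both nonzero for some $i$. Choose $u$ in their span with $(u\cdot\varrho_i)(u\cdot\lambda_i)\ne0$, and add $tuu^\top$ to $K_i$. The rank rises.

Otherwise there are $i\ne j$ with $\bar\varrho_i\ne0$, $\bar\lambda_j\ne0$ and $\bar\lambda_i=0$. Take an unused spare block on a face $\phi$ of $i$ and $j$. Add $t(o_i\bar\varrho_i^\top+\bar\varrho_io_i^\top)$ to $K_i$ and $t(o_j\bar\lambda_j^\top+\bar\lambda_jo_j^\top)$ to $K_j$. The block of $\mathbf I-\mathbf{KD}$ on the span of $o_i,o_j$ remains the identity. Its Schur complement is the old matrix on the orthogonal complement, with $\mathbf K$ replaced by $\mathbf K+t^2E$, where

$$E=D_j^\phi\,\bar\lambda_j\bar\varrho_i^\top+D_i^\phi\,\bar\varrho_i\bar\lambda_j^\top .$$

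Since $\lambda^\top E\varrho=D_j^\phi|\bar\lambda_j|^2|\bar\varrho_i|^2\ne0$, the rank rises again.

Both modifications preserve symmetry and $K_i\dot r_i=\dot s_i$. After at most $dI$ steps, the matrix is nonsingular. By continuity, the equilibrium is isolated for all $x$ near zero. ∎

## Appendix B. Identification

### B.1. Proof of Proposition 3

In both structures the weights are constant when $w$ is fixed, so both satisfy (4). If $i$ and $j$ are linked at $w$, it follows that

$$\tilde\Delta_i(w_i)/\Delta_i(w_i)=\tilde\Delta_j(w_j)/\Delta_j(w_j).$$

By RC(i), this holds for all $i$, $j$ and $w$. Since $\mathcal X$ is a product, the common ratio is constant. Moving it into $\tilde g$ leaves payoffs unchanged, so we may assume $\tilde\Delta=\Delta$.

Fix $w$ with $\nabla\Delta_i(w_i)\ne0$ for all $i$. Near such a point $b$ has rank $I-1$. Hence both structures satisfy (5) for every balanced $w$-direction $\xi$ and every $z$. Subtracting shows that $(\tilde f_\xi-f_\xi)\cdot p(z,w)$ does not depend on $z$. By RC(ii), $\tilde f_\xi-f_\xi$ is a constant vector. It vanishes at $a=0$, so $\tilde f_\xi=f_\xi$.

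Evaluate (3) at the profile in which $i$ plays $k$ and all others play 0. There $g=\tilde g=0$, so $\partial_\xi\tilde\psi_i(k,w_i)=\partial_\xi\psi_i(k,w_i)$. Every direction in $w_i$ can be completed to a balanced direction, so the gradients of $\tilde\psi_i$ and $\psi_i$ agree at $w_i$. By assumption V and continuity, they agree everywhere.

Finally, choose $\xi$ with $c_\xi=1$. Then $\tilde f_\xi=f_\xi$ gives $\tilde g=g$. ∎

### B.2. Proof of Proposition 4

Under assumption V′, the weights of both structures have rank $I-1$. Hence the fields of both solve (6). By assumption RC′, $(\tilde A,\tilde B)=c(A,B)$ for a constant $c\ne0$.

Both structures satisfy the commutation relation $[B,A_{ik}]=A_{ik}$. Therefore $c^2=c$, and $c=1$.

The fields $A_{i1},\dots,A_{iJ_i},B_i$ span the tangent space of $\mathcal X_i$. Both $\Delta_i$ and $\tilde\Delta_i$ solve $A_{ik}\Delta=0$ and $B_i\Delta=\Delta$. Their ratio is therefore a constant $c_i$. The function $\tilde v_i(k,\cdot)-c_iv_i(k,\cdot)$ is then annihilated by all these fields, so it is constant. ∎

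### B.3. Proof of Lemma 2

(i) The indifference conditions of the marginal types express $z$ as a smooth function of $(\alpha,w)$. Hence $\partial\alpha/\partial z$ is invertible, and $\alpha$ ranges over an open set at each $w$.

Every linear functional of $p$ is a combination of the marginal copulas $C_L(\alpha_L)$, $L\subset\{1,\dots,I\}$, with $C_\emptyset=1$. Suppose a nontrivial combination vanishes on an open set. Take a maximal $L$ with a nonzero coefficient, and differentiate once in each $\alpha_i$ with $i\in L$. What remains is that coefficient times a positive density, a contradiction. This proves RC(ii).

For pairwise $g$ and $i\ne j$, we have $\partial z_i/\partial\alpha_j=-\Delta_ig_{ij}\,\partial^2C_{ij}/\partial\alpha_i\partial\alpha_j$. If the network is connected, this Jacobian is not block diagonal for any partition of the players. Neither is its inverse, which proves RC(i).

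(ii) Use local coordinates $(v,\Delta)$. The indifference conditions are

$$v_i=Q_i(\alpha_i)-\Delta_i\sigma_i(\alpha).$$

As in (i), $\partial\alpha/\partial v$ is invertible with nonzero off-diagonal entries. Moreover, $\partial\alpha/\partial\Delta_i=\sigma_i\,\partial\alpha/\partial v_i$. The true fields solve (6) by Proposition 1.

Let $(\tilde A,\tilde B)$ be any solution. Write $\tilde A_i=\Delta_i(f_i\,\partial_{v_i}+h_i\,\partial_{\Delta_i})$, where $f_i$ and $h_i$ depend on $(v_i,\Delta_i)$. Then $\tilde A_i\alpha=(f_i+h_i\sigma_i)A_i\alpha$. Since $A_1\alpha_2=A_2\alpha_1\ne0$, the first equation of (6) gives

$$f_1+h_1\sigma_1=f_2+h_2\sigma_2. \tag{10}$$

In the coordinates $(\alpha,\Delta)$, the right side does not depend on $\Delta_1$. Differentiating the left side in $\Delta_1$ at fixed $\alpha$ gives

$$\partial_{\Delta_1}f_1+\sigma_1(\partial_{\Delta_1}h_1-\partial_{v_1}f_1)-\sigma_1^2\,\partial_{v_1}h_1=0.$$

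At fixed $(v_1,\Delta_1)$, the belief $\sigma_1=(Q_1(\alpha_1)-v_1)/\Delta_1$ ranges over an interval as $v_2$ varies. All three coefficients therefore vanish. Locally, $f_1=k_0+kv_1$ and $h_1=k_1+k\Delta_1$ for some constants. The left side of (10) is then $k_0+k_1\sigma_1+kQ_1(\alpha_1)$.

The same argument applies to player 2. Linear independence forces $h_i=0$ and $f_1=f_2=k_0$, and $k_0$ is a global constant because $\mathcal X$ is connected.

Subtracting $k_0(A,B)$, we may assume $\tilde A=0$. The second equation of (6) then gives $\tilde B\alpha=0$. Write $\tilde B_i=\hat f_i\,\partial_{v_i}+\hat h_i\,\partial_{\Delta_i}$. Invertibility of $\partial\alpha/\partial v$ yields $\hat f_i+\hat h_i\sigma_i=0$. Since $\sigma_i$ varies at fixed $(v_i,\Delta_i)$, we conclude that $\tilde B=0$. ∎

## Appendix C. Extensions

### Proof of Corollary 2

Let $\Lambda_i(x)=\mathbb E[v_i(Y_i,x_i)-U_i(Y_i)\mid X=x]$. It is continuous, because the shocks are integrable and $\mathbb P(\Gamma_i)\to0$. Player $i$'s expected payoff is

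$$\Lambda_i(x)+\Delta_i\,\mathbb E[g(Y)-g(0,Y_{-i})\mid X=x].$$

The second term is identified by Proposition 3.

Estimate (7) does not require constant weights. Apply it to $V/\Delta_1$, whose equilibrium value is $\bar V=g\cdot p+\sum_j\Lambda_j/\Delta_j$. This gives

$$d\bar V=\sum_{j,k}\frac{\alpha_{jk}}{\Delta_j}\,dv_{jk}+\sum_j\Lambda_j\,d\Big(\frac1{\Delta_j}\Big).$$

Fix any normalization of the common factor in $\Delta$. Integrating in $z$ identifies $\bar V(z',w)-\bar V(z,w)$ for every $w$. The gradient of this difference in $w_i$ is

$$\sum_k\big[\alpha_{ik}(z',w)-\alpha_{ik}(z,w)\big]\frac{\nabla\psi_i(k,w_i)}{\Delta_i}+\big[\Lambda_i(z',w)-\Lambda_i(z,w)\big]\,\nabla\Big(\frac1{\Delta_i}\Big).$$

The first sum is identified and $\nabla(1/\Delta_i)\ne0$. Hence $\Lambda_i(z',w)-\Lambda_i(z,w)$ is identified. ∎
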